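# Eigenvalues Outside the Wigner Semicircle of Weighted Random Networks

Claude

*Autonomous unpublished manuscript*

**Summary.** The semicircle law gives the eigenvalue density of the normalized Laplacian matrix of a weighted random network from three statistics. We ask when the radius $\tilde r$ of the semicircle is also the spectral radius $r$, and what replaces it otherwise. We consider Chung–Lu networks with independent weights $W\in(0,1]$, average degree $o(n)$, and minimum expected degree a constant factor above the connectivity threshold. Put $q^2=\mathbb E[W^2]\,\omega_{\min}^2/\omega_{\rm avg}$. If $q^2$ is at least of order $\log n$, each eigenvalue outside the semicircle is, to leading order, an explicit function of the two-step return probability of one node. We deduce that $r\sim\tilde r$ whenever $q^2\ge\log n/(\log4-1)$, and that this constant is optimal. The same conclusion holds whenever $\omega_{\min}\ge\omega_{\rm avg}\,\mathbb E[W]/(2\,\mathbb E[W^2])$. For a fixed weight distribution and a convergent degree profile whose support reaches the minimum degree, we find the limit of $r/\tilde r$, the exponent of the number of outside eigenvalues, and the exact threshold at which they disappear.

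## 1. Introduction

The link weights of a large network are seldom known one by one, so it is useful to predict its spectrum from a few statistics. Two features of the normalized Laplacian matrix are of particular interest. One is the eigenvalue density. The other is the spectral radius $r$, the largest distance of a nontrivial eigenvalue from $1$, which governs how fast a random walk converges. A single eigenvalue can change $r$ without affecting the density.

Sakumoto and Aida [1] extended the semicircle law of Chung, Lu and Vu [2] to weighted networks. Their degree condition and their radius are

$$
\omega_{\min}^2\gg\frac{\omega_{\rm avg}}{\mathbb E[W^2]},\qquad
\tilde r=\frac{2}{\sqrt{\omega_{\rm avg}}}\frac{\sqrt{\mathbb E[W^2]}}{\mathbb E[W]} .
$$

They also use $\tilde r$ as a formula for $r$ and test it numerically. Their moment calculation, which reads "$\gg$" as a factor of order $(\log n)^6$, concerns the density. This leaves a question: exactly when do the three statistics $\omega_{\rm avg}$, $\mathbb E[W]$ and $\mathbb E[W^2]$ determine $r$?

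Random matrix theory gives partial answers. For unweighted networks, a diverging factor in the degree condition suffices for the density [3], and a power of $\log n$ suffices for $r$ [2]. The norm bound of Benaych-Georges, Bordenave and Knowles [4] lowers this to any factor much larger than $\log n$. For Erdős–Rényi graphs, Hoffman, Kahle and Paquette [5] bounded $r$ up to a constant through the connectivity threshold. The closest works are those of Alt, Ducatez and Knowles [6] and of Tikhomirov and Youssef [7]. They locate the extreme eigenvalues of homogeneous sparse matrices at logarithmic degree in terms of the largest row norms. Those matrices are not normalized by the degrees.

We determine the outside eigenvalues of the normalized Laplacian matrix when the factor in the degree condition is at least of order $\log n$. The network is assumed to lie above the connectivity threshold, and may contain hubs of expected degree up to $\sqrt{n\omega_{\rm avg}}$. Normalization changes the mechanism found in [6, 7]. An outside eigenvalue is caused by a node whose links are unusually heavy or lead to nodes of unusually low degree. The size of this effect is capped by a fourth statistic,

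$$
\frac{w_{\max}\,\mathbb E[W]}{\mathbb E[W^2]}\cdot\frac{\omega_{\rm avg}}{\omega_{\min}},
$$

and there is no effect when this statistic is at most $2$. Unweighted scale-free networks with the Barabási–Albert exponent $3$ lie exactly on this boundary.

Section 2 fixes the model and the tools. Section 3 states and proves the results. Section 4 evaluates them for several networks and treats the Pareto weights used in [1]. Section 5 concludes.

## 2. Preliminary

### 2.1 Spectral Graph Theory

Let $G$ be a weighted network on $V=\{1,\dots,n\}$ without isolated nodes. Write $A$ for its weighted adjacency matrix, $d_i=\sum_jA_{ij}$ for its weighted degrees, and $D=\mathrm{diag}(d_i)$. The normalized Laplacian matrix $N=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$, and

$$r=\max_{l\ge2}|1-\lambda_l|.$$

The random walk started at node $i$ is back at $i$ after two steps with probability

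$$
R_i=\sum_j\frac{A_{ij}^2}{d_id_j}.
$$

Since $R_i$ is a diagonal entry of $(I-N)^2$, the spectral decomposition gives

$$
r^2\ge R_i-\frac{d_i}{\sum_j d_j}. \tag{1}
$$

### 2.2 Random Matrix Theory

Let $\omega_1,\dots,\omega_n>0$ have minimum $\omega_{\min}$, average $\omega_{\rm avg}$ and maximum $\omega_{\max}$. Distinct nodes are linked independently with probability $p_{ij}=\omega_i\omega_j/(n\omega_{\rm avg})$. There are no self-loops. Each link receives an independent weight distributed as $W\in(0,1]$. We assume throughout that

$$
\omega_{\max}^2\le n\omega_{\rm avg},\qquad \omega_{\rm avg}=o(n).
$$

The $\omega_i$ depend on $n$, and so may the distribution of $W$ unless stated otherwise. With $\mu_k=\mathbb E[W^k]$, define

$$
\sigma=\frac{\tilde r}{2}=\frac{\sqrt{\mu_2}}{\mu_1\sqrt{\omega_{\rm avg}}},\qquad
q^2=\frac{\mu_2\,\omega_{\min}^2}{\omega_{\rm avg}},\qquad
\kappa_n=\frac{\mu_1\,\omega_{\rm avg}}{\mu_2\,\omega_{\min}} .
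$$

Thus $q^2$ is the ratio of the two sides of the degree condition of [1]. Also $\kappa_n\ge1$ and $q^2=\mu_1\omega_{\min}/\kappa_n$.

We use two conditions, with constants $c_0,\theta_0>0$, for all large $n$:

- **(C1)** $q^2\ge c_0\log n$.
- **(C2)** $\omega_{\min}\,\mathbb E[1-e^{-\theta_0W}]\ge(1+c_0)\log n$.

For a fixed distribution of $W$, (C2) says just that $\liminf\omega_{\min}/\log n>1$.

"With high probability" (w.h.p.) means with probability tending to $1$. For a random number, vector or matrix, $o(1)$ means that its norm tends to $0$ in probability, and $M\approx M'$ means $M-M'=o(1)$. We write $P_X$ for the coordinate projection onto $X\subset V$.

Besides the Chernoff and Bernstein inequalities, we use three published results.

**Fact 1** [4, Theorem 2.5 and Lemma 4.1]. Let $H$ be real symmetric, with independent centered entries on and above the diagonal. Suppose $\mathbb EH_{ij}^2\le1/n$ and $|H_{ij}|\le1/q_0$, where $2\le q_0\le n^{1/13}$. Then the spectral radius of its nonbacktracking matrix $B$ satisfies

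$$\mathbb P[\rho(B)\ge1+\varepsilon]\le Cn^{3-cq_0\log(1+\varepsilon)}.$$

A real number $t$ with $|t|>1$ is an eigenvalue of $B$ if and only if the following matrix is singular:

$$
I+\mathrm{diag}\Big(\sum_j\frac{H_{ij}^2}{t^2-H_{ij}^2}\Big)-\Big(\frac{tH_{ij}}{t^2-H_{ij}^2}\Big)_{i,j}. \tag{2}
$$

**Fact 2** (matrix Bennett inequality [8, Theorem 6.1], applied to the symmetric dilation). Let $M_k$ be independent centered matrices with at most $n$ rows and columns, and $\|M_k\|\le L$. If $\sum\mathbb EM_kM_k^{\mathsf T}$ and $\sum\mathbb EM_k^{\mathsf T}M_k$ have norm at most $v$, then

$$\mathbb P\Big[\big\|\textstyle\sum M_k\big\|\ge tL\Big]\le2n\Big(\frac{ev}{tL^2}\Big)^t.$$

**Fact 3** (Gärtner–Ellis [9, Theorem 2.3.6]). Suppose $v_n\to\infty$ and $v_n^{-1}\log\mathbb Ee^{\theta v_n\xi_n}\to\Psi(\theta)$, where $\Psi$ is finite and differentiable on $\mathbb R$. With $\Psi^*$ the Legendre transform of $\Psi$,

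$$\liminf v_n^{-1}\log\mathbb P[\xi_n>\eta]\ge-\inf_{x>\eta}\Psi^*(x).$$

## 3. Spectral Radius of the Weighted Network $G$

For $\alpha\ge2$, let $\Lambda(\alpha)=\alpha/\sqrt{\alpha-1}$. This function is increasing and $\Lambda(2)=2$.

**Theorem 1.** *Assume (C1) and (C2). Let $R_{(1)}\ge R_{(2)}\ge\cdots$ be the ordered return probabilities, and put $\alpha_k=\max\{2,R_{(k)}/\sigma^2\}$. For any $k_n=o(n)$, uniformly in $k\le k_n$,*

$$
\frac{1-\lambda_{k+1}}{\sigma}=\Lambda(\alpha_k)+o(1),\qquad
\frac{\lambda_{n+1-k}-1}{\sigma}=\Lambda(\alpha_k)+o(1).
$$

*In particular, $r/\tilde r=\Lambda(\alpha_1)/2+o(1)$.*

**Theorem 2.** *We have $r/\tilde r\to1$ in probability in each of the following cases.*

*(a) $\liminf q^2/\log n\ge1/(\log4-1)$.*

*(b) Condition (C2) holds and $\limsup\kappa_n\le2$.*

*The constant in (a) cannot be lowered.*

For the exact limit of $r/\tilde r$, we assume that the network has a limiting profile. Let $Y_n=\omega_{\min}/\omega_j$, where $j$ is a uniformly random node.

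- **(C3)** The distribution of $W$ is fixed, and $Y_n$ converges in distribution to some $Y\in[0,1]$. The supports of $W$ and $Y$ both contain $1$. Moreover $\kappa_n\to\kappa\in[1,\infty]$ and $q^2/\log n\to b\in[0,\infty)$.

Taking $W$ and $Y$ independent, define

$$
\Psi_\alpha(\theta)=\frac1{\mu_2}\mathbb E\Big[e^{-\theta\alpha W/\kappa}\,\frac{e^{\theta YW^2}-1}{Y}\Big]-\frac{\kappa}{\mu_1}\mathbb E\big[1-e^{-\theta\alpha W/\kappa}\big],
\qquad
J(\alpha)=-\inf_{\theta\ge0}\Psi_\alpha(\theta). \tag{3}
$$

The values at $Y=0$ and $\kappa=\infty$ are defined by continuity. Let $\nu_\pm(\alpha)$ be the number of $l\ge2$ with $\pm(1-\lambda_l)>\sigma\Lambda(\alpha)$.

**Theorem 3.** *Assume (C2) and (C3). If $b>0$, put*

$$\alpha_*=\sup\big(\{2\}\cup\{\alpha\in(2,\kappa):bJ(\alpha)<1\}\big).$$

*Then the following hold.*

*(a) $r/\tilde r\to\Lambda(\alpha_*)/2$ in probability.*

*(b) For each $\alpha\in(2,\alpha_*)$, we have $\nu_\pm(\alpha)=n^{1-bJ(\alpha)+o(1)}$.*

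*(c) The limit in (a) equals $1$ if and only if $\kappa\le2$ or $b\ge1/J(2)$.*

*If instead $b=0$ and $q\to\infty$, then $r/\tilde r\to\infty$ in probability.*

**Remark.** For $\kappa>2$, the threshold in (c) lies strictly above the connectivity threshold. Indeed, $\omega_{\min}/\log n\to b\kappa/\mu_1$, while $J(2)<\kappa/\mu_1$. So there is always a range of connected networks in which the semicircle law holds and $\tilde r$ underestimates $r$ by a constant factor.

The function $\Lambda$ and the constant $1/(\log 4-1)$ also govern the adjacency matrix of the Erdős–Rényi graph [6, 7]. The proof in [6] uses tree-like neighborhoods, which are not available in the presence of hubs. We use matrices of self-avoiding paths, as in [10], and separate their factors by color coding [11]. Sections 3.1–3.3 assume (C1) and (C2).

### 3.1 Rescaled Matrices

Define

$$
a_{ij}=A_{ij}\sqrt{\frac{\omega_{\rm avg}}{\mu_2\omega_i\omega_j}},\qquad
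\delta_i=\frac{d_i}{\mu_1\omega_i},\qquad
s_i=\sum_ja_{ij}^2,\qquad
u_i=\sqrt{\frac{\omega_i}{n\omega_{\rm avg}}}.
$$

Let $\hat A=(a_{ij})$, $H=\hat A-\mathbb E\hat A$, $\Delta=\mathrm{diag}(\delta_i)$ and $S=\mathrm{diag}(s_i)$. The vector $u$ has norm $1$.

For $i\ne j$ we have $\mathbb Ea_{ij}^2=1/n$ and $\mathbb Ea_{ij}=u_iu_j/\sigma\le\sqrt{p_{ij}/n}$. Also $u_i^2/\sigma\le n^{-1/2}$. Hence

$$
I-N=\sigma\Delta^{-1/2}\hat A\Delta^{-1/2},\qquad \hat A\approx H+\sigma^{-1}uu^{\mathsf T}. \tag{4}
$$

Put $q_0^2=c_0\log n$. Both $\delta_i$ and $s_i$ are sums of independent terms in $[0,q_0^{-2}]$, with mean $1-o(1)$. Moreover $|H_{ij}|\le1/q_0$ and $\sigma^2\le1/(\mu_1\omega_{\min})\to0$.

**Lemma 1.** *There are constants $\delta_0,C>0$ such that w.h.p. $\delta_0\le\delta_i\le C$ and $s_i\le C$ for all $i$. The bounds on $\delta_i$ need only (C2). Furthermore,*

$$
\hat S:=\mathrm{diag}\Big(\sum_jH_{ij}^2\Big)\approx S,\qquad \pm H\preceq I+S+o(1).
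$$

*In particular, $\|H\|$ is w.h.p. bounded by a constant.*

*Proof.* The upper bounds follow from the Chernoff inequality. For $\delta_i$, note that (C2) gives $\mu_1\omega_{\min}\ge\theta_0^{-1}\log n$.

For the lower bound, let $m=\mathbb E[1-e^{-\theta_0W}]$, which is at least $(1-e^{-\theta_0})\mu_1$. Then

$$
\mathbb P[\delta_i\le\delta_0]\le\exp\big(\theta_0\delta_0\mu_1\omega_i-m(\omega_i-1)\big).
$$

By (C2), this is $o(1/n)$ if $\delta_0$ is small.

Each row of $\mathbb E\hat A$ has squared length at most $\omega_i/n=o(1)$. Therefore $\hat S\approx S$.

Fix $\varepsilon>0$. By Fact 1, w.h.p. the matrix (2) is nonsingular for all real $|t|\ge1+\varepsilon$. It tends to $I$ as $t\to\pm\infty$, so it is positive definite for these $t$. At $t=\pm(1+\varepsilon)$, bounding row sums shows that it equals $I+\hat S/t^2-H/t+O(\|\hat S\|/q_0)$. Hence $\pm H\preceq(1+\varepsilon)I+S+o(1)$, and $\varepsilon$ is arbitrary. ∎

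**Lemma 2.** *Fix $c>0$, and let $X'\subset V$ have at most $n^{1-c}$ nodes. Let $M$ be a deterministic matrix with $n$ columns, at most $n$ rows, and rank at most $n^{1-c}$, whose columns indexed by $X'$ vanish. For large $n$, with probability at least $1-n^{-3}$,*

$$\|MHP_{X'}\|\le C\|M\|/q_0,$$

*where $C$ depends only on $c$ and $c_0$.*

*Proof.* Write

$$MHP_{X'}=\sum_{y\notin X',\,j\in X'}H_{yj}(Me_y)e_j^{\mathsf T}.$$

The terms are independent and centered, with norm at most $L=\|M\|/q_0$. The two variance matrices have norms at most $\|M\|^2|X'|/n$ and $\|M\|_F^2/n$. Both are at most $\|M\|^2n^{-c}$. Apply Fact 2 with $v/L^2=q_0^2n^{-c}$ and a large constant $t$. ∎

The proof uses only the entries of $H$ between $X'$ and the nonzero columns of $M$. We may therefore apply the lemma conditionally on all other entries.

### 3.2 Self-Avoiding Paths

Let $T_0=I$. For $k\ge1$, let $T_k(i,j)$ be the sum of $H_{i_0i_1}\cdots H_{i_{k-1}i_k}$ over distinct nodes $i_0=i,\ i_1,\dots,\ i_k=j$.

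Fix $k$ and $0<\gamma\le1/(k+1)$. Independently of the network and of the other nodes, give each node color $t\in\{0,\dots,k\}$ with probability $\gamma$ for each $t$, and otherwise leave it uncolored. Let $V_t$ be the set of nodes of color $t$, and put

$$
\Pi_{s,t}=P_{V_s}HP_{V_{s+1}}H\cdots HP_{V_t},\qquad \Pi_{t,t}=P_{V_t}.
$$

Writing $\mathbb E_{\rm col}$ for the average over colorings, we have

$$
T_k=\gamma^{-k-1}\,\mathbb E_{\rm col}\,\Pi_{0,k}. \tag{5}
$$

When $\|H\|$ is bounded, the matrices averaged below are bounded uniformly in the coloring. So if such a matrix is $o(1)$ jointly over the network and the coloring, its average is also $o(1)$. By (5), $\|T_k\|$ is bounded w.h.p.

**Lemma 3.** *For fixed $k\ge1$, we have $HT_k\approx T_{k+1}+ST_{k-1}$.*

*Proof.* An entry of $HT_k$ sums over a step $i\to i_0$ followed by a self-avoiding path $i_0,\dots,i_k$. The terms with $i$ off the path give $T_{k+1}$. Since $H_{ii}=0$, the other terms have $i=i_t$ for some $1\le t\le k$. For given $t$, they sum to

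$$
E_t=\gamma^{-k-1}\,\mathbb E_{\rm col}\big[\mathrm{diag}(H\Pi_{0,t})\,\Pi_{t,k}\big],
$$

where $\mathrm{diag}$ keeps the diagonal of a matrix.

Suppose $t\ge2$. For $i\in V_t$, the diagonal entry is $MHe_i$ with $M=e_i^{\mathsf T}H\Pi_{0,t-1}$. This row vector is supported on $V_{t-1}$ and does not involve the entries between $V_{t-1}$ and $i$. Lemma 2 and a union bound over $i$ give $E_t=o(1)$.

For $t=1$, the first two steps contribute $H_{ii_0}^2$. Summing over all $i_0$ would give $\hat ST_{k-1}$, but we must exclude $i_0\in\{i_2,\dots,i_k\}$. With $\circ$ denoting the entrywise product,

$$
E_1=\hat ST_{k-1}-\gamma^{-k}\sum_{t=2}^k\mathbb E_{\rm col}\big[(H\circ H\circ\Pi_{1,t})\,\Pi_{t,k}\big].
$$

Apply Lemma 2 with $M=e_i^{\mathsf T}\Pi_{1,t-1}$ and $X'=\{j\}\subset V_t$. It shows that w.h.p. all entries of $\Pi_{1,t}$ are $O(1/q_0)$. The absolute row and column sums of $H\circ H\circ\Pi_{1,t}$ are then $O(\|\hat S\|/q_0)$. Hence $E_1\approx ST_{k-1}$. ∎

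For $\varepsilon>0$, the set of *atypical* nodes is

$$
X=\{i:|\delta_i-1|>\varepsilon\ \text{ or }\ |s_i-1|>\varepsilon\}.
$$

Bernstein's inequality gives $\mathbb P[i\in X]\le n^{-c}$ for some $c=c(\varepsilon)>0$. Hence $|X|/n=o(1)$ and $P_Xu=o(1)$.

The set $X$ depends on $H$. The next lemma overcomes this by coloring so few nodes that they hardly influence $X$.

**Lemma 4.** *For fixed $\varepsilon>0$ and $k\ge1$,*

$$
P_XT_kP_X=o(1),\qquad u^{\mathsf T}T_kP_X=o(1),\qquad \max_i\|e_i^{\mathsf T}T_kP_X\|=o(1).
$$

*Proof.* Let $\Gamma$ be the set of colored nodes, and put $\gamma'=(k+1)\gamma$. By Chebyshev's inequality, w.h.p.

$$|\Gamma|\le2\gamma'n,\qquad \sum_{j\in\Gamma}\omega_j\le2\gamma'n\omega_{\rm avg}.$$

Fix such a coloring. Split $\delta_i=\delta_i^\Gamma+\delta_i^*$ and $s_i=s_i^\Gamma+s_i^*$, according to whether the other end of a link is colored or not.

The parts $\delta_i^\Gamma$ and $s_i^\Gamma$ have mean at most $2\gamma'$. Each therefore exceeds $\varepsilon/2$ with probability at most $(4e\gamma'/\varepsilon)^{\varepsilon q_0^2/2}$. Choose the constant $\gamma$ so small that this is at most $n^{-2}$ and that $\gamma'\le\varepsilon/10$. Then w.h.p.

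$$
X\cap\Gamma\subset X^*:=\{i\in\Gamma:|\delta_i^*-1|>\varepsilon/2\ \text{ or }\ |s_i^*-1|>\varepsilon/2\}.
$$

For large $n$, the means of $\delta_i^*$ and $s_i^*$ are within $\varepsilon/4$ of $1$. The Bernstein and Markov inequalities give $|X^*|\le n^{1-c}$ w.h.p., for some $c>0$.

The set $X^*$ depends only on pairs with an uncolored end, so it is independent of the entries of $H$ inside $\Gamma$. Condition on all entries except those between $V_{k-1}$ and $V_k$. Apply Lemma 2 with $X'=X^*\cap V_k$ and with $M$ equal in turn to

$$P_{X^*}\Pi_{0,k-1},\qquad u^{\mathsf T}\Pi_{0,k-1},\qquad e_i^{\mathsf T}\Pi_{0,k-1},$$

taking a union bound over $i$ in the last case. This proves the three claims with $\Pi_{0,k}$ in place of $T_k$. Now average using (5). ∎

By a diagonal argument, we may let $\varepsilon=\varepsilon_n\to0$ so slowly that Lemma 4 still holds for every fixed $k$, together with $|X|/n=o(1)$ and $P_Xu=o(1)$. We do so from now on.

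Let $Z=V\setminus X$, and denote blocks of matrices by subscripts. Then $\Delta_{ZZ}\approx S_{ZZ}\approx I$. Lemma 1 gives $\|H_{ZZ}\|\le2+o(1)$, and Lemma 4 gives $H_{XX}=o(1)$.

Let $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$. These are the orthogonal polynomials of the semicircle distribution on $[-2,2]$.

**Lemma 5.** *Fix $g\in(0,1)$ and $\zeta\in\{1,-1\}$. Put $z=g+1/g$ and $\mathcal G=(z-\zeta H_{ZZ})^{-1}$. Then*

$$
H_{XZ}\,\mathcal G\,H_{ZX}\approx g\,S_{XX},\qquad u_Z^{\mathsf T}\,\mathcal G\,H_{ZX}=o(1).
$$

*Proof.* Let $F_k=(T_k)_{ZX}$, so that $F_0=0$ and $F_1=H_{ZX}$. For $k\ge1$, Lemmas 3 and 4 give

$$H_{ZZ}F_k\approx(HT_k)_{ZX}\approx F_{k+1}+F_{k-1}.$$

By induction, $F_{k+1}\approx U_k(H_{ZZ})H_{ZX}$. Using the same two lemmas again,

$$
H_{XZ}U_k(H_{ZZ})H_{ZX}\approx(HT_{k+1})_{XX}\approx(T_{k+2}+ST_k)_{XX}.
$$

The right-hand side is $S_{XX}+o(1)$ for $k=0$, and $o(1)$ for $k\ge1$. Likewise,

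$$u_Z^{\mathsf T}U_k(H_{ZZ})H_{ZX}\approx u^{\mathsf T}T_{k+1}P_X=o(1).$$

To finish, use the expansion $(z-\zeta x)^{-1}=\sum_{k\ge0}g^{k+1}\zeta^kU_k(x)$. It converges uniformly on a neighborhood of $[-2,2]$. ∎

### 3.3 Counting the Outside Eigenvalues

For $\alpha>2$, put $\Phi_i=s_i-\alpha\delta_i$.

**Lemma 6.** *For fixed $\alpha>2$ and $\eta>0$, w.h.p.*

$$
\#\{i:\Phi_i>\eta\}\le\nu_\pm(\alpha)\le\#\{i:\Phi_i>-\eta\}.
$$

*Proof.* Take $g=(\alpha-1)^{-1/2}$, so that $z=\Lambda(\alpha)=g\alpha$. Let $Q=z\Delta-\zeta\hat A$. By (4), $Q$ is congruent to $z\sigma I-\zeta(I-N)$, and $z\sigma<1$ for large $n$. So $Q$ has $\nu_+(\alpha)+1$ negative eigenvalues if $\zeta=1$, and $\nu_-(\alpha)$ if $\zeta=-1$.

Put $K=Q+\zeta\sigma^{-1}uu^{\mathsf T}$. Then $K\approx z\Delta-\zeta H$, and $\|K\|$ is bounded w.h.p. The block $K_{ZZ}\approx z-\zeta H_{ZZ}$ is positive definite with bounded inverse. By Lemma 5, its Schur complement is

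$$
z\Delta_{XX}-gS_{XX}+o(1)=-g\,\mathrm{diag}(\Phi_i)_{i\in X}+o(1). \tag{6}
$$

Thus $K$ has at most $\#\{i:\Phi_i>-\eta\}$ negative eigenvalues. Passing from $K$ to $Q$ adds at most one negative eigenvalue if $\zeta=1$, and none if $\zeta=-1$. This proves the upper bound.

For the lower bound, let $X_+=\{i:\Phi_i>\eta\}$. This set lies in $X$, because $\Phi_i=1-\alpha+o(1)$ on $Z$. Extend a vector $x$ supported on $X_+$ to the vector $f$ with $f_X=x$ and $f_Z=\zeta\mathcal GH_{ZX}x$. Lemma 5 and $P_Xu=o(1)$ give, uniformly in $x$,

$$
f^{\mathsf T}Kf\le(-g\eta+o(1))\|x\|^2,\qquad |u^{\mathsf T}f|=o(1)\|x\|.
$$

Subtract from $f$ the multiple of $P_Zu$ that makes it orthogonal to $u$, and call the result $f'$. The correction has norm $o(1)\|x\|$, so w.h.p.

$$f'^{\mathsf T}Qf'=f'^{\mathsf T}Kf'\le-\tfrac12g\eta\|x\|^2.$$

The vectors $f'$ form a space of dimension $|X_+|$. This settles the case $\zeta=-1$.

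If $\zeta=1$, then $u^{\mathsf T}Qu=O(1)-\sigma^{-1}\to-\infty$, while $u^{\mathsf T}Qf'=u^{\mathsf T}Kf'=O(\|x\|)$. So $Q$ remains negative definite when $u$ is added to the space. ∎

*Proof of Theorem 1.* We first recover the semicircle law. By Lemma 3 and induction, $T_k-U_k(H)$ is the sum of an $o(1)$ matrix and a bounded matrix of rank $O(|X|)$. For $k\ge1$, the diagonal of $T_k$ vanishes, so $n^{-1}\mathrm{Tr}\,U_k(H)=o(1)$. The eigenvalue distribution of $H$ therefore converges to the semicircle distribution on $[-2,2]$.

By (4), the matrix $(I-N)/\sigma$ differs from $H$ by $o(1)$ plus a matrix of rank at most $2|X|+1$. So it has the same limit. Consequently, for $k\le k_n$, both eigenvalue expressions in the theorem are at least $2-o(1)$.

Next, Lemma 4 with $k=1$ and the bound on the rows of $\mathbb E\hat A$ give $\max_i\sum_{j\in X}a_{ij}^2=o(1)$. Hence, uniformly in $i$,

$$
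\frac{R_i}{\sigma^2}=\frac1{\delta_i}\sum_j\frac{a_{ij}^2}{\delta_j}=\frac{s_i}{\delta_i}+o(1).
$$

These ratios are bounded, by Lemma 1. Fix $\alpha>2$ and $\eta>0$, and apply Lemma 6 with $\eta\delta_0/2$ in place of $\eta$. W.h.p., for all $k$, we get

$$\alpha_k>\alpha+\eta\ \Rightarrow\ \nu_\pm(\alpha)\ge k,\qquad \alpha_k<\alpha-\eta\ \Rightarrow\ \nu_\pm(\alpha)<k.$$

Use this on a finite grid of values of $\alpha$ with spacing $\eta$, and let $\eta\to0$. ∎

### 3.4 Thresholds

Put $y_j=\omega_{\min}/\omega_j$ and $q_i^2=q^2\omega_i/\omega_{\min}$, so that $q_i\ge q$. The definitions give

$$
q_i^2(s_i-\alpha\delta_i)=\sum_jA_{ij}\Big(y_jA_{ij}-\frac{\alpha}{\kappa_n}\Big),\qquad p_{ij}=\frac{q_i^2}{\mu_2ny_j}. \tag{7}
$$

Since $y_jA_{ij}\le1$, every network satisfies

$$
s_i\le\kappa_n\delta_i\quad\text{for all } i. \tag{8}
$$

Let $\Psi_{n,\alpha}$ be the function (3) with $Y_n,\kappa_n$ in place of $Y,\kappa$, and put $\phi_j=\mathbb Ee^{\theta W(y_jW-\alpha/\kappa_n)}$. The average of $1/y_j$ is $\mu_2\kappa_n/\mu_1$. It follows from (7) that

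$$
\sum_{j\in V}p_{ij}(\phi_j-1)=q_i^2\,\Psi_{n,\alpha}(\theta). \tag{9}
$$

The moment generating function of the sum in (7) is $\prod_{j\ne i}(1+p_{ij}(\phi_j-1))$. The term $j=i$ in (9) is at least $-1$. Hence, for $\theta\ge0$ and real $x$,

$$
\mathbb P[s_i-\alpha\delta_i>x]\le\exp\big(1+q_i^2(\Psi_{n,\alpha}(\theta)-\theta x)\big). \tag{10}
$$

*Proof of Theorem 2.* In case (b), condition (C1) holds because $q^2=\mu_1\omega_{\min}/\kappa_n$. By (8), $\alpha_1=2+o(1)$, and Theorem 1 gives the claim.

In case (a), we have $\mu_1\omega_{\min}\ge q^2\ge2.5\log n$ for large $n$. So (C1) holds, and (C2) holds with $\theta_0=1$. We claim that

$$
\Psi_{n,2}(\log2)\le1-\log4. \tag{11}
$$

Put $\xi=W\log4/\kappa_n$, which lies in $(0,\log4]$. Convexity gives $(2^{Y_nW^2}-1)/Y_n\le W^2$. Under the distribution of $W$ biased by $W$, the variables $W$ and $e^{-\xi}$ are negatively correlated. Therefore

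$$\mathbb E[W^2e^{-\xi}]/\mu_2\le\mathbb E[We^{-\xi}]/\mu_1.$$

Combining these two inequalities,

$$
\Psi_{n,2}(\log2)\le\frac1{\mu_1}\mathbb E\Big[W\Big(e^{-\xi}-\log4\cdot\frac{1-e^{-\xi}}{\xi}\Big)\Big].
$$

The inner bracket is at most $1-\log4$ exactly when $\frac1{1-e^{-\xi}}-\frac1\xi\le\frac1{\log4}$. The left-hand side is at most $\frac12+\frac{\xi}{12}<0.62$, and $1/\log4>0.72$. This proves (11).

By (10) and (11), for each $\eta>0$,

$$
\mathbb P[s_i-2\delta_i>\eta]\le\exp\big(1-q^2(\log4-1+\eta\log2)\big)=o(1/n).
$$

Since $\delta_i\ge\delta_0$, we again have $\alpha_1=2+o(1)$. Optimality of the constant follows from Theorem 3 and the example in Sect. 4.3. ∎

*Proof of Theorem 3.* The integrands in (3) are continuous in $(Y,W,1/\kappa)\in[0,1]^3$. Hence $\Psi_{n,\alpha}\to\Psi_\alpha$ pointwise. The limit is smooth and convex, with $\Psi_\alpha(0)=0$ and $\Psi_\alpha'(0)=1-\alpha$.

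Let $2\le\alpha<\kappa$. Then $\mathbb P[YW>\alpha/\kappa]>0$, so $\Psi_\alpha(\theta)$ grows exponentially as $\theta\to\infty$. The infimum in (3) is thus attained at some $\theta_\alpha>0$, which is locally bounded in $\alpha$. For $\theta>0$, the value $\Psi_\alpha(\theta)$ is strictly decreasing in $\alpha$.

It follows that $J$ is positive, continuous and strictly increasing on $[2,\kappa)$, and that $J<\kappa/\mu_1$. If $\kappa=\infty$, then $J(\alpha)\to\infty$, so $\alpha_*$ is finite for $b>0$. The Legendre transform $\Psi_\alpha^*$ is finite and continuous on $[0,\infty)$, with $\Psi_\alpha^*(0)=J(\alpha)$.

*Upper bound.* Let $b>0$ and $2<\alpha<\kappa$. For small $\eta$, inequality (10) at $\theta=\theta_\alpha$ gives

$$
\mathbb E\,\#\{i:\Phi_i>-\eta\}\le n^{1-bJ(\alpha)+b\theta_\alpha\eta+o(1)}. \tag{12}
$$

*Lower bound.* Let $2<\alpha<\kappa$, and allow $b=0$ with $q\to\infty$. Let $V'$ consist of the $\lfloor n/\log^2n\rfloor$ nodes with the smallest $\omega_i$. Since $1$ is in the support of $Y$, we have $\omega_i\sim\omega_{\min}$ uniformly on $V'$.

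For $i\in V'$, let $\Phi_i'$ be the part of $\Phi_i$ that comes from links to $V\setminus V'$. These variables are independent. We have $\max_jp_{ij}\to0$ and $|\phi_j-1|=O(y_j+1/\kappa_n)$. Hence $\sum_jp_{ij}|\phi_j-1|=O(q^2)$, and the nodes $j\in V'$ contribute only $o(q^2)$. By (9), for every real $\theta$,

$$q_i^{-2}\log\mathbb Ee^{\theta q_i^2\Phi_i'}\to\Psi_\alpha(\theta)$$

uniformly on $V'$. Applying Fact 3 to the node with the smallest probability gives

$$
\min_{i\in V'}\mathbb P[\Phi_i'>\eta]\ge n^{-b\Psi_\alpha^*(2\eta)-o(1)}.
$$

Suppose that $bJ(\alpha)<1$ and that $\eta$ is small. By independence, w.h.p. at least $n^{1-b\Psi_\alpha^*(2\eta)-o(1)}$ nodes of $V'$ have $\Phi_i'>\eta$. Each has a link inside $V'$ with probability $O(q^2/\log^2n)=o(1)$, independently of the variables $\Phi'$. So w.h.p. at least half of them have $\Phi_i=\Phi_i'$, and

$$
\#\{i:\Phi_i>\eta\}\ge n^{1-b\Psi_\alpha^*(2\eta)-o(1)}. \tag{13}
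$$

*The case $b>0$.* Lemma 6, (12) and (13) give (b) as $\eta\to0$.

Now take $\alpha>\alpha_*$ with $\alpha\ne\kappa$. If $\alpha<\kappa$, then $bJ(\alpha)>1$, so (12) and Lemma 6 give $\nu_\pm(\alpha)=0$ w.h.p. If $\alpha>\kappa$, the same follows from (8). Together with (b) and the bound $r\ge(1-o(1))\tilde r$ from Theorem 1, this proves (a). Part (c) follows from the continuity and monotonicity of $J$.

*The case $b=0$.* Here $\kappa_n=\mu_1\omega_{\min}/q^2\to\infty$. For any fixed $\alpha>2$, the argument for (13) gives w.h.p. a node $i\in V'$ with $s_i>\alpha\delta_i$. By the bounds on the $\delta_j$ in Lemma 1,

$$R_i\ge\sigma^2\alpha/C,\qquad \frac{d_i}{\sum_jd_j}=O(1/n)=o(\sigma^2).$$

Thus (1) gives $r^2/\sigma^2\ge\alpha/C-o(1)$, and $\alpha$ is arbitrary. ∎

## 4. Examples

The values in this section are evaluations of the formulas above, not simulations.

### 4.1 Equal Expected Degrees

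Let $\omega_i=\omega\sim\beta\log n$ with $\beta>1$. Then $Y=1$, $\kappa=\mu_1/\mu_2$ and $b=\mu_2\beta$, and

$$
\Psi_\alpha(\theta)=\mu_2^{-1}\,\mathbb E\big[e^{\theta W(W-\alpha/\kappa)}-1\big].
$$

If $W$ is uniform on an interval $[w,1]$, then $\kappa\le1/\mu_1\le2$. So $r\sim\tilde r$ for every $\beta>1$.

Now let $W=1$ with probability $1/22$, and $W=1/3$ otherwise. Then $\kappa=12/5$, and $W(W-2/\kappa)=\pm1/6$. Hence $\mu_2J(2)=1-\sqrt{21}/11$, and $r\sim\tilde r$ holds if and only if

$$
\beta\ge\frac{11}{11-\sqrt{21}}\approx1.714 .
$$

This distribution has $\mu_2/\mu_1^2=55/48$, a value also taken by one of the uniform distributions above. Rescaling all weights does not change $N$. So two connected networks can share all three statistics and still have asymptotically different spectral radii.

### 4.2 Scale-Free Networks

For $\tau>2$ and $\omega_{\min}=o(n)$, let

$$\omega_i=\min\big\{\omega_{\min}(n/i)^{1/(\tau-1)},\sqrt{n\omega_{\min}}\big\}.$$

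Take a fixed distribution of $W$ whose support contains $1$. Then $Y$ has density $(\tau-1)y^{\tau-2}$, and

$$
\kappa=\frac{\tau-1}{\tau-2}\cdot\frac{\mu_1}{\mu_2}.
$$

Without weights, $r\sim\tilde r$ holds throughout the range (C2) if and only if $\tau\ge3$. At $\tau=3$ we have $\kappa=2\mu_1/\mu_2$. Every nonconstant weight distribution then gives $\kappa>2$, and so creates a range of connected networks with eigenvalues outside the semicircle.

### 4.3 Optimality of the Constant

Let $W=1$, and take any $\omega_{\rm avg}$ with $\log n\ll\omega_{\rm avg}\ll n$. Designate $\lceil2\sqrt{n\omega_{\rm avg}}\,\rceil$ nodes as hubs. Give all other nodes expected degree $\sqrt{b\,\omega_{\rm avg}\log n}$, and divide the remaining total equally among the hubs.

Then $Y=1$, $\kappa=\infty$ and $q^2=b\log n$, and

$$J(\alpha)=\alpha\log\alpha-\alpha+1.$$

By Theorem 3, the limit of $r/\tilde r$ exceeds $1$ for every $b<1/(\log4-1)\approx2.589$. Thus the constant in Theorem 2(a) is optimal at every such density.

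### 4.4 Pareto Weights

For unbounded weights, a single heavy link can dominate. The threshold below has the same form as the one for heavy-tailed band matrices [12].

**Corollary.** *Replace the assumption $W\le1$ by $\mathbb P[W>w]=w^{-\beta}$ for $w\ge1$, with fixed $\beta>2$. Suppose that $\omega_{\min}\ge c\,\omega_{\rm avg}$ for a constant $c>0$, and that $\omega_{\min}\ge2\log n$. Then $r/\tilde r\to1$ in probability if and only if $\omega_{\rm avg}^{\beta-2}/n^2\to\infty$.*

*Proof.* Write $\omega=\omega_{\rm avg}$. The condition is equivalent to $n\omega^{1-\beta/2}\to0$.

Suppose it holds. Replace each weight by its minimum with $w_1=\sqrt\omega/\log n$. After division by $w_1$, the truncated network has $q^2$ of order $\log^2n$ and asymptotically the same $\tilde r$. Theorem 2(a) applies to it.

By a union bound, the largest original weight is $o(\sqrt\omega)$. The expected number of adjacent pairs of truncated links is at most

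$$\sum_i\omega_i^2w_1^{-2\beta}\le(n\omega)^{3/2}w_1^{-2\beta}\to0.$$

So truncation changes $A$ and $D$ by $o(\sqrt\omega)$ in norm. By Lemma 1, all weighted degrees are at least a constant times $\omega$. Hence $N$ changes by $o(\omega^{-1/2})=o(\tilde r)$.

Conversely, suppose that $n\omega^{1-\beta/2}$ is bounded below along a subsequence, and fix $L>0$. At least half of the nodes have $\omega_i\le2\omega$. With probability bounded below, two of them are joined by a link of weight $w>L\sqrt\omega$.

Let $\{i,j\}$ be the first such pair in a fixed order. By Markov's inequality, with conditional probability at least $1/2$, the other links at $i$ and $j$ have total weight at most $8\mu_1\omega$. Testing $A$ against $D$ on the vector $e_i-e_j$ gives

$$r\ge\frac{2w}{d_i+d_j}\ge\frac{L}{L+4\mu_1\sqrt\omega}.$$

This exceeds $2\tilde r$ if $L$ and $n$ are large. ∎

Since $\omega_{\rm avg}=o(n)$, the condition always fails for $\beta\le4$. For $\beta=5$, it requires $\omega_{\rm avg}\gg n^{2/3}$. The discrepancy that [1] reports for Pareto index $3$ is consistent with this, although the networks simulated there are thinned Barabási–Albert networks and not Chung–Lu networks.

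## 5. Conclusion and Future Work

Under (C1) and (C2), the extreme eigenvalues of a weighted Chung–Lu network are determined by its largest two-step return probabilities. The three-statistic formula for $r$ is correct exactly when no return probability exceeds $(2+o(1))\sigma^2$. For bounded weights, this holds if the degree condition of [1] is satisfied by a factor $\log n/(\log4-1)$, or if (C2) holds and $\kappa_n\le2$. For the convergent profiles of (C3), the function $J$ gives the exact threshold and the size of the error below it.

Our results are of leading order, so the fluctuations of $r$ remain to be determined. For $q^2=o(\log n)$, we have shown under (C2) and (C3), with $q\to\infty$, only that $r/\tilde r$ diverges. It would also be interesting to know whether the return-probability formula holds for preferential attachment networks of growing degree, whose links are not independent.

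## References

[1] Y. Sakumoto and M. Aida, "The Wigner's semicircle law of weighted random networks," arXiv:2004.00125, 2020.

[2] F. Chung, L. Lu, and V. Vu, "Spectra of random graphs with given expected degrees," *Proc. Natl. Acad. Sci. USA*, vol. 100, 2003.

[3] Y. Chen, Z. Chen, and Y. Zhu, "A semicircle law for the normalized Laplacian of sparse random graphs," arXiv:2512.20146, 2025.

[4] F. Benaych-Georges, C. Bordenave, and A. Knowles, "Spectral radii of sparse random matrices," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 56, 2020. Numbering follows arXiv:1704.02945.

[5] C. Hoffman, M. Kahle, and E. Paquette, "Spectral gaps of random graphs and applications," *Int. Math. Res. Not.*, 2021.

[6] J. Alt, R. Ducatez, and A. Knowles, "Extremal eigenvalues of critical Erdős–Rényi graphs," *Ann. Probab.*, vol. 49, 2021.

[7] K. Tikhomirov and P. Youssef, "Outliers in spectrum of sparse Wigner matrices," *Random Structures & Algorithms*, vol. 58, 2021.

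[8] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[9] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[10] L. Massoulié, "Community detection thresholds and the weak Ramanujan property," *Proc. ACM STOC*, 2014.

[11] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.

[12] F. Benaych-Georges and S. Péché, "Localization and delocalization for heavy tailed band matrices," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 50, 2014.
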